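# A short proof that meta-learning prefers negative learning rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning algorithms such as MAML use an inner loop of gradient descent during training. Bernacchia (2021) computed the test loss of MAML on overparameterized mixed linear regression and found that the best learning rate for this loop is negative. His derivation approximates several products of random matrices and then expands a random matrix inverse. We give a short and elementary proof of the same theorem that needs neither step. Rotational symmetry reduces the problem exactly to one task, and what remains is Jensen's inequality and Taylor's theorem in one variable. The proof removes the assumption on the initialization and improves the remainder from $O(\xi^{-3/2})$ to the sharp order $O(\xi^{-2})$. It also shows that negative learning rates are better for the exact loss in finite dimension.

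## 1 Introduction

Meta-learning uses many tasks with little data to prepare a model for a new task. In MAML (Finn et al., 2017), an inner loop adapts the parameters to each task, and an outer loop learns the point from which adaptation starts. One would expect the inner loop to work best when it descends the loss.

The main theorem of Bernacchia (2021, Theorem 1) contradicts this expectation. It gives the average test loss of an overparameterized linear model up to a small remainder, and the resulting expression is minimized by a negative training learning rate.

The original proof rests on twelve estimates for products of up to six Gaussian matrices (his Lemma 2). These require variance computations, which are not displayed. The proof then expands the inverse of a Gram matrix inside an expectation. Justifying that step requires a further bound on the moments of the inverse.

In this work we apply the symmetries of the model before making any approximation. We obtain the following:

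- A complete proof of the theorem, with no concentration estimates for matrix products and no expansion of a matrix inverse. The Gaussian calculations reduce to the mean and variance of a sample covariance and the mean of an inverse chi-square variable.
- As by-products, a sharp remainder for arbitrary initialization, and an exact comparison of positive and negative learning rates.

## 2 Related work

The model and the formula that we prove are due to Bernacchia (2021). We also keep his first two steps, which write the outer loop as least squares and express the test loss through the error of the meta-parameter. Both are rederived below.

Several later studies bound the loss of overparameterized MAML. Chen et al. (2022) and Ju et al. (2023) give high-probability bounds for the minimum-norm solution, and Huang et al. (2022) study stochastic gradient descent. These results cover more general data models, but they do not determine the average loss to the precision needed here. We know of no other proof of Bernacchia's theorem.

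Our approach follows the exact calculations for Gaussian least squares of Breiman & Freedman (1983) and Belkin et al. (2020). The symmetry argument for the initialization term appears in the latter, and was used for MAML by Ju et al. (2023). Banayeeanzade et al. (2025) solve pooled multi-task regression exactly, which corresponds to a training learning rate of zero. The relation between an inverse Gram matrix and distances between rows is classical; see for example Tao & Vu (2010). Our contribution is to carry these tools through the inner loop, in Sections 7.3.2–7.3.4.

## 3 Meta-learning and MAML

We consider a linear model with $p$ parameters and squared loss. Given inputs $X\in\mathbb R^{n\times p}$ and labels $\mathbf y\in\mathbb R^n$, one gradient step with learning rate $\alpha$ moves the meta-parameter $\boldsymbol\omega$ to

$$\boldsymbol\theta(\boldsymbol\omega)=\boldsymbol\omega+\frac{\alpha}{n}X^T(\mathbf y-X\boldsymbol\omega).\tag{1}$$

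Meta-training uses $m$ tasks. Task $i$ has $n_t$ training points $(X_i^t,\mathbf y_i^t)$ and $n_v$ validation points $(X_i^v,\mathbf y_i^v)$. We write $N=n_vm$. Let $\boldsymbol\theta_i(\boldsymbol\omega)$ be the result of Eq. 1 on the training points of task $i$, with learning rate $\alpha_t$. The outer loop minimizes

$$\mathcal L^{meta}(\boldsymbol\omega)=\frac1{2N}\sum_{i=1}^m\left|\mathbf y_i^v-X_i^v\boldsymbol\theta_i(\boldsymbol\omega)\right|^2.\tag{2}$$

For $p>N$ there are many minimizers. As in Bernacchia (2021), $\boldsymbol\omega^\star$ is the one closest to a fixed initial condition $\boldsymbol\omega_0$, which is the one found by gradient descent.

Meta-testing applies Eq. 1 to $\boldsymbol\omega^\star$ with learning rate $\alpha_r$, using $n_r$ points of a new task. We call the result $\boldsymbol\theta^\star$ and evaluate it on a fresh point $(\mathbf x,y)$ of that task. Averaging over all tasks and data gives

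$$\overline{\mathcal L}^{test}=\tfrac12\,\mathbb E\left(y-\mathbf x^T\boldsymbol\theta^\star\right)^2.\tag{3}$$

## 4 Mixed linear regression

Each task has its own vector $\mathbf w$ and generates labels $y=\mathbf x^T\mathbf w+z$, where

$$\mathbf w\sim\mathcal N\!\left(\mathbf w_0,\tfrac{\nu^2}{p}I_p\right),\qquad \mathbf x\sim\mathcal N(0,I_p),\qquad z\sim\mathcal N(0,\sigma^2).$$

All task vectors, inputs and noise variables are independent. We write $\mathbf w_i$ for the vector of training task $i$ and $\mathbf w'$ for that of the new task.

## 5 Results

### 5.1 Overparameterized case

Define

$$h^t=(1-\alpha_t)^2+\alpha_t^2\frac{p+1}{n_t},\qquad h^r=(1-\alpha_r)^2+\alpha_r^2\frac{p+1}{n_r}.\tag{4}$$

**Theorem 1.** *Fix $\alpha_t\in\mathbb R$ and $c>0$. In the setting of Sections 3 and 4, let $p\ge4N+2$ and $n_t\le cp$. Then*

$$\begin{aligned}\overline{\mathcal L}^{test}={}&\frac{\sigma^2}{2}\left(1+\frac{\alpha_r^2p}{n_r}\right)\\&+h^r\left[\frac{\nu^2}{2}\left(1+\frac Np\right)+\frac12\left(1-\frac Np\right)|\boldsymbol\omega_0-\mathbf w_0|^2+\frac{\sigma^2N}{2p}\,\frac{1+\alpha_t^2p/n_t}{h^t}\right]+R,\end{aligned}\tag{5}$$

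*where, for a constant $K$ depending only on $\alpha_t$ and $c$,*

$$|R|\le K\,h^r(\nu^2+\sigma^2)\frac{N^2}{p^2}.\tag{6}$$

*Proof.* See Section 7.3. ∎

Bernacchia (2021) takes $p$ and $n_t$ large and of order $\xi$, treats $N,h^r,\nu,\sigma$ as constants in the remainder, and assumes $|\boldsymbol\omega_0-\mathbf w_0|=O(\xi^{-1/4})$. His conclusion is Eq. 5 with $R=O(\xi^{-3/2})$. In that regime Eq. 6 gives $R=O(\xi^{-2})$ for every $\boldsymbol\omega_0$, so Theorem 1 contains his theorem.

The order of Eq. 6 cannot be improved. At $\alpha_t=0$, Eqs. 11 and 16 in the Appendix give exactly

$$R=\frac{h^rN\left[\nu^2(N-n_v)+\sigma^2(N+1)\right]}{2p\,(p-N-1)}.\tag{7}$$

In particular, any statement with remainder $O(\xi^{-3/2})$ must restrict the growth of $N$ and $h^r$.

### 5.2 Sign of the optimal learning rate

For $\sigma>0$, the derivative of the leading expression in Eq. 5 with respect to $\alpha_t$ has the sign of $n_t-(n_t+1)\alpha_t-p\alpha_t^2$. The expression has equal limits at $\pm\infty$, so its minimum is at the negative root of this quadratic, as Bernacchia observed. Our proof also determines the sign for the exact loss.

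**Theorem 2.** *Let $p\ge N+2$ and $\sigma>0$, and fix all parameters other than $\alpha_t$. For every $\alpha>0$, the loss $\overline{\mathcal L}^{test}$ is strictly smaller at $\alpha_t=-\alpha$ than at $\alpha_t=\alpha$. For sufficiently small $\alpha>0$, it is also strictly smaller than at $\alpha_t=0$. Hence any optimal training learning rate is negative.*

*Proof.* See Section 7.4. ∎

## 6 Discussion

The proof explains why a negative learning rate helps. The outer loop interpolates the validation labels, so it has to undo the linear map applied by the inner loop. Variation between tasks passes through the same map, and its average effect does not depend on $\alpha_t$ at all (Eq. 16). Label noise does not pass through this map. Replacing a positive $\alpha_t$ by $-\alpha_t$ keeps the covariance of the noise fixed and makes the map more expansive. A smaller displacement of the meta-parameter is then enough to fit the noise.

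The argument relies on isotropic Gaussian inputs and on $p>N$. We do not address the underparameterized and non-Gaussian variants that Bernacchia (2021) also studies.

## 7 Appendix

We abbreviate $k=n_v$, $n=n_t$ and $\alpha=\alpha_t$, and assume $p\ge N+2$ throughout. For a matrix $C$ with linearly independent rows we write $C^+=C^T(CC^T)^{-1}$. Thus $C^+\mathbf g$ is the shortest solution of $C\mathbf u=\mathbf g$, and $C^+C$ is the orthogonal projection onto the row space of $C$.

### 7.1 Definition of the loss function

Substituting $\mathbf y=X\mathbf w+\mathbf z$ in Eq. 1 gives

$$\boldsymbol\theta-\mathbf w=A(\boldsymbol\omega-\mathbf w)+\frac\alpha nX^T\mathbf z,\qquad A=I-\frac\alpha nX^TX.\tag{8}$$

Let $A_i$ be this matrix for the training inputs of task $i$. The $i$-th summand of Eq. 2 is then $|B_i(\boldsymbol\omega-\mathbf w_0)-\mathbf g_i|^2$, where

$$B_i=X_i^vA_i,\qquad \mathbf g_i=B_i(\mathbf w_i-\mathbf w_0)+\mathbf z_i^v-\frac\alpha nX_i^v(X_i^t)^T\mathbf z_i^t.\tag{9}$$

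Stack these into $B\in\mathbb R^{N\times p}$ and $\mathbf g\in\mathbb R^N$. Each $A_i$ is almost surely invertible, because its determinant is a nonzero polynomial in the inputs. Given the $A_i$, the rows of $B$ are therefore independent nondegenerate Gaussian vectors, and $B$ has rank $N$ almost surely. Hence

$$\boldsymbol\omega^\star-\mathbf w_0=(I-B^+B)(\boldsymbol\omega_0-\mathbf w_0)+B^+\mathbf g,\tag{10}$$

and the two terms on the right are orthogonal.

### 7.2 Properties of the probability distributions

We call a matrix *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. Multiplying all inputs on the right by a fixed orthogonal matrix $O$ preserves their law and sends $B_i$ to $B_iO$. The matrices $B_i$ are thus independent and rotationally invariant. We also need two standard facts.

**Lemma 1.** *If $X$ is an $n\times d$ standard Gaussian matrix and $S=X^TX/n$, then $\mathbb ES=I$ and $\mathbb E(S-I)^2=\frac{d+1}{n}I$.*

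*Proof.* The matrix $S-I$ is the average of $n$ independent copies of the centered matrix $\mathbf x\mathbf x^T-I$, and $\mathbb E\,|\mathbf x|^2\mathbf x\mathbf x^T=(d+2)I$. ∎

**Lemma 2.** *Let $C$ be a $k\times d$ matrix of rank $k$, and let $d_j$ be the distance from its $j$-th row to the span of the other rows. Then*

$$\left[(CC^T)^{-1}\right]_{jj}=|C^+\mathbf e_j|^2=d_j^{-2}.$$

*If $C$ is standard Gaussian and $d\ge k+2$, then $\mathbb E(CC^T)^{-1}=I/(d-k-1)$.*

*Proof.* The vector $C^+\mathbf e_j$ is the shortest one that is orthogonal to the other rows and has inner product $1$ with row $j$. Its length is therefore $1/d_j$. In the Gaussian case $d_j^2\sim\chi^2_{d-k+1}$, and $\mathbb E[1/\chi_q^2]=1/(q-2)$ for $q\ge3$. The off-diagonal entries are dominated by the diagonal ones, and changing the sign of a row shows that they have mean zero. ∎

### 7.3 Proof of Theorem 1

The first three steps are exact. In each, cross terms vanish conditionally on the inputs and the remaining terms are nonnegative, so no integrability assumption is needed.

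#### 7.3.1 Averaging over the new task

By Eq. 3, $2\overline{\mathcal L}^{test}=\sigma^2+\mathbb E|\boldsymbol\theta^\star-\mathbf w'|^2$. Apply Eq. 8 to the new task, with $\alpha_r$ and $n_r$. Lemma 1 gives $\mathbb EA^2=h^rI$, and the noise term has mean square $\alpha_r^2\sigma^2p/n_r$. Since $\mathbf w'$ is independent of $\boldsymbol\omega^\star$,

$$\overline{\mathcal L}^{test}=\frac{\sigma^2}2\left(1+\frac{\alpha_r^2p}{n_r}\right)+\frac{h^r}2\left(\nu^2+\mathbb E|\boldsymbol\omega^\star-\mathbf w_0|^2\right).\tag{11}$$

Rotational invariance gives $\mathbb E\,B^+B=(N/p)I$. Given the inputs, the vectors $\mathbf g_i$ are independent and centered. The tasks are identically distributed, so Eq. 10 yields

$$\mathbb E|\boldsymbol\omega^\star-\mathbf w_0|^2=\left(1-\frac Np\right)|\boldsymbol\omega_0-\mathbf w_0|^2+m\,\mathbb E|B^+\tilde{\mathbf g}_1|^2,\qquad\tilde{\mathbf g}_1=(\mathbf g_1,\mathbf 0,\dots,\mathbf 0).\tag{12}$$

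#### 7.3.2 Removing the other tasks

Condition on everything in task 1. Multiplying $B_1$ and $\mathbf g_1$ on the left by an orthogonal matrix changes neither $B_1^+\mathbf g_1$ nor $B^+\tilde{\mathbf g}_1$. We may therefore assume that $\mathbf g_1=|\mathbf g_1|\mathbf e_1$.

Let $H$ be the orthogonal complement of rows $2,\dots,k$ of $B$, and let $H'\subseteq H$ be that of rows $2,\dots,N$. Let $\mathbf u$ and $\mathbf u'$ be the projections of the first row onto $H$ and $H'$. By Lemma 2,

$$|B_1^+\mathbf g_1|=\frac{|\mathbf g_1|}{|\mathbf u|},\qquad |B^+\tilde{\mathbf g}_1|=\frac{|\mathbf g_1|}{|\mathbf u'|}.$$

Here $H$ and $\mathbf u$ are fixed. By rotational invariance of the other tasks, $H'$ is a uniformly random subspace of $H$ of dimension $p-N+1$ and codimension $N-k$.

The law of $|\mathbf u|^2/|\mathbf u'|^2$ is the same if we fix $H'$ instead and take $\mathbf u$ standard Gaussian in $H$. It is thus the law of $1+\chi^2_{N-k}/\chi^2_{p-N+1}$, with independent chi-square variables. Its mean is $1+(N-k)/(p-N-1)$, so

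$$\mathbb E|B^+\tilde{\mathbf g}_1|^2=\frac{p-k-1}{p-N-1}\;\mathbb E|B_1^+\mathbf g_1|^2.\tag{13}$$

#### 7.3.3 Solving one task

Let $L=(X_1^v(X_1^v)^T)^{1/2}$. The rows of $L^{-1}X_1^v$ are orthonormal, and we complete them to an orthonormal basis of $\mathbb R^p$ depending only on $X_1^v$. In this basis $X_1^v=[L,\,0]$ and $X_1^t=[Y,\,Z]$, where $Y$ has $k$ columns. The matrix $[Y,\,Z]$ is standard Gaussian and independent of $L$. With $S=Y^TY/n$, we have

$$B_1=LC,\qquad C=\left[\,I-\alpha S,\ \ -\frac\alpha nY^TZ\,\right].\tag{14}$$

Since $B_1^+=C^+L^{-1}$, Eq. 9 gives

$$B_1^+\mathbf g_1=B_1^+B_1(\mathbf w_1-\mathbf w_0)+C^+\boldsymbol\eta,\qquad\boldsymbol\eta=L^{-1}\mathbf z_1^v-\frac\alpha nY^T\mathbf z_1^t.$$

The first term is a rank-$k$ projection of $\mathbf w_1-\mathbf w_0$, so its mean square is $\nu^2k/p$. For the second, Lemma 2 applied to $X_1^v$ gives

$$\mathbb E[\boldsymbol\eta\boldsymbol\eta^T\mid Y,Z]=\sigma^2\left(\frac{I}{p-k-1}+\frac{\alpha^2}nS\right).$$

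Thus $\mathbb E|C^+\boldsymbol\eta|^2=\sigma^2kJ(\alpha)/(p-k-1)$, where

$$J(\alpha)=\frac1k\,\mathbb E\operatorname{Tr}\left[\left(I+\alpha^2\frac{p-k-1}{n}S\right)(CC^T)^{-1}\right].\tag{15}$$

Substituting in Eqs. 13 and 12, we obtain the exact formula

$$\mathbb E|\boldsymbol\omega^\star-\mathbf w_0|^2=\left(1-\frac Np\right)|\boldsymbol\omega_0-\mathbf w_0|^2+\frac N{p-N-1}\left[\nu^2\,\frac{p-k-1}p+\sigma^2J(\alpha)\right].\tag{16}$$

#### 7.3.4 Estimating the noise term

Now assume $p\ge4N+2$ and $n\le cp$. Implied constants depend only on $\alpha$ and $c$. Since $N/(p-N-1)=N/p+O(N^2/p^2)$, Theorem 1 follows from Eqs. 11 and 16 once we show that

$$J(\alpha)=\frac{1+\alpha^2p/n}{h^t}+O(k/p),\qquad \frac{1+\alpha^2p/n}{h^t}=O(1).\tag{17}$$

We have $J(0)=1$, so we may assume $\alpha\ne0$.

*Averaging over $Z$.* Condition on $Y$. Replacing $Y$ by $YO$, with $O$ orthogonal, conjugates both $S$ and $CC^T$ and leaves the trace in Eq. 15 unchanged. We may therefore take $S=\operatorname{diag}(s_1,\dots,s_k)$. Put $a_j=(1-\alpha s_j)^2$ and $b_j=\alpha^2s_j/n$, which are never both zero. The columns of $Y$ are now orthogonal, so the rows of $C$ are distributed as

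$$\left((1-\alpha s_j)\mathbf e_j,\ \sqrt{b_j}\,\boldsymbol\zeta_j\right),\qquad j=1,\dots,k,$$

with independent standard Gaussian vectors $\boldsymbol\zeta_j\in\mathbb R^{p-k}$.

Let $d_j$ be the distance from row $j$ to the span of the other rows. Let $\rho_j$ be the distance from $\boldsymbol\zeta_j$ to the span of the other $\boldsymbol\zeta_l$. The other rows vanish in coordinate $j$, and $d_j$ is at most the length of row $j$. Hence

$$a_j+b_j\rho_j^2\le d_j^2\le a_j+b_j|\boldsymbol\zeta_j|^2.$$

We have $\mathbb E|\boldsymbol\zeta_j|^2\le p$, and $\mathbb E\rho_j^{-2}=1/(p-2k-1)$ by Lemma 2. The function $1/(a_j+b_jt)$ is convex in $t$ and concave in $1/t$, so Jensen's inequality gives

$$\frac1{a_j+b_jp}\le\mathbb E[d_j^{-2}\mid Y]\le\frac1{a_j+b_j(p-2k-1)}.$$

By Lemma 2, the trace in Eq. 15 equals $\sum_j(1+b_j(p-k-1))\,d_j^{-2}$. With $\varepsilon=(2k+1)/p\le1/2$, it follows that

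$$(1-\varepsilon)\bar f\le J(\alpha)\le\frac{\bar f}{1-\varepsilon},\tag{18}$$

where

$$\bar f=\frac1k\,\mathbb E\sum_{j=1}^kf(s_j),\qquad f(s)=\frac{1+\alpha^2sp/n}{(1-\alpha s)^2+\alpha^2sp/n}.$$

*Averaging over $Y$.* Put $\tau=n/p\le c$ and write

$$f(s)=1+\tau F(s),\qquad F(s)=\frac{\alpha s(2-\alpha s)}{\tau(1-\alpha s)^2+\alpha^2s}.$$

The denominator of $F$ is at least $\alpha^2s$. Thus $|F(s)|\le s+2/|\alpha|$ for all $s\ge0$, and $F$ is smooth in $(s,\tau)$ on the compact set $[\frac12,\frac32]\times[0,c]$. Using Taylor's theorem for $|s-1|\le\frac12$ and the linear bound elsewhere, we get

$$f(s)=f(1)+f'(1)(s-1)+O\!\left(\tau(s-1)^2\right)\qquad\text{for all }s\ge0.$$

Lemma 1 gives $\mathbb E\sum_j(s_j-1)=0$ and $\mathbb E\sum_j(s_j-1)^2=k(k+1)/n$. Therefore

$$\bar f=f(1)+O(\tau k/n)=f(1)+O(k/p).$$

Finally, $f(1)=1+\tau F(1)=O(1)$. The denominator in the definition of $f(1)$ is $h^t-\alpha^2/n=h^t(1+O(1/p))$. Together with Eq. 18, this proves Eq. 17 and the theorem. ∎

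### 7.4 Proof of Theorem 2

Since $h^r>0$ and $\sigma>0$, Eqs. 11 and 16 show that it suffices to compare values of $J$. By Eq. 14, the matrix $CC^T$ equals

$$M(\alpha)=(I-\alpha S)^2+\frac{\alpha^2}{n^2}Y^TZZ^TY.$$

Let $\alpha>0$. Then $M(-\alpha)\succeq I+2\alpha S$ in the positive semidefinite order. Consequently $M(-\alpha)^{-1}$ is bounded above both by $I$ and by $I-2\alpha S+4\alpha^2S^2$. Eq. 15 and Lemma 1 give

$$J(-\alpha)\le1-2\alpha+\alpha^2\left[4\left(1+\frac{k+1}n\right)+\frac{p-k-1}n\right].$$

Thus $J(-\alpha)$ is finite, and it is smaller than $J(0)=1$ for small $\alpha$.

Moreover, $M(-\alpha)=M(\alpha)+4\alpha S$, with $S\succeq0$ and $S\neq0$ almost surely. Hence $M(\alpha)^{-1}-M(-\alpha)^{-1}$ is positive semidefinite and nonzero. The other factor in the trace of Eq. 15 is positive definite and even in $\alpha$. The trace is therefore almost surely strictly smaller at $-\alpha$ than at $\alpha$, and $J(-\alpha)<J(\alpha)$. ∎
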